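# The Best Hammerstein Approximation of a Nonlinear System: Optimal Rates and the Cost of Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system driven by an iid input with an arbitrary unknown density on $[0,1]$ is approximated by a Hammerstein model with $p$ taps. The nonlinearity of the best model is estimated from $n$ outputs and $n+p-1$ inputs. We assume that it has $s\ge1$ square integrable derivatives, that it is singled out by an eigenvalue gap, and that a fourth-order bound keeps the output spectrum from concentrating. Under these conditions, held uniformly in $n$ and $p$, we find the minimax mean integrated squared error up to constant factors. For general nonlinear systems with memory $p$ it is $\min\{1,n^{-2s/(2s+1)}+p/n\}$. For Hammerstein and additive systems it is $\min\{1,(n+p)/n^2\}^{2s/(2s+1)}$. One algorithm attains both rates. Thus, in this class, the Hammerstein nonlinearity is recovered at the memoryless rate for all $p\le n$, and consistently if and only if $p=o(n^2)$. The impulse response, in contrast, cannot be estimated consistently once $p\ge40n$.**

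***Index Terms*—System identification, Hammerstein system, best approximation, nonparametric regression, blind deconvolution, minimax rate.**

## I. Introduction

The nonparametric theory of Hammerstein systems rests on the fact that the nonlinearity can be recovered without identifying the linear part [2]. Greblicki and Pawlak [1] do this with the nearest neighbor estimate. For a Lipschitz characteristic they obtain the mean squared error $O(n^{-2/3})$, however rough the input density is, provided that it is bounded away from zero. Their paper leads to two questions about the memory of the system.

The first concerns the Hammerstein system itself. A regression estimate uses one tap of the impulse response and treats the others as noise. If the energy is spread evenly over $p$ taps, the bound in [1, (27)–(28)] becomes of order $(p/n)^{2/3}$. Is this loss due to the problem or to the method?

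The second concerns systems of other structures. In [1, Section II] the Hammerstein model is proposed as a surrogate for a general nonlinear moving average system, as a way around the curse of dimensionality. No rate is given. How accurately can the surrogate be found, and how long a memory can be tolerated?

We answer both questions. The assumptions, stated in Section II, are Sobolev smoothness of the target, an eigenvalue gap, and a bound on spectral concentration. For $s=1$, which covers Lipschitz nonlinearities, the results are as follows.

| System | Minimax error (capped at 1) | Rate $n^{-2/3}$ iff | Consistency iff |
|---|---|---|---|
| General nonlinear | $n^{-2/3}+p/n$ | $p=O(n^{1/3})$ | $p=o(n)$ |
| Hammerstein or additive | $\big((n+p)/n^2\big)^{2/3}$ | $p=O(n)$ | $p=o(n^2)$ |

No logarithmic factor is lost, and the upper bounds hold for every input density on $[0,1]$. The second row reaches the range $p\ge n$, where the fit to the data says nothing about the nonlinearity. Indeed, let $a$ be any function such that $a(U)$ has a continuous distribution. The $n\times p$ matrix with entries $a(U_{t-k})$ then has rank $n$ almost surely, so $a$ followed by a suitable filter reproduces the record exactly.

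Several lines of earlier work are related. Extracting a Hammerstein model from a larger one by a singular value decomposition is classical [3], see also [4], and the corresponding theory of best linear approximations is surveyed in [5]. One component of an additive model with a fixed number of terms can be estimated as well as if the others were known [6]. Blind deconvolution with a random subspace [7], [8] recovers both factors of a convolution, but needs more observations than unknowns.

Our algorithm multiplies estimates from two parts of the sample, a standard device for quadratic functionals [9]. In linear regression with $p$ independent covariates, the signal strength can be estimated from about $\sqrt p$ observations [10], [11]. One singular subspace of a long matrix can be estimated when the other cannot [12], [13], and our factor $(n+p)/n^2$ has a counterpart in [12]. These results concern finite-dimensional targets and independent observations. Here there is a single trajectory, and for $p\gg n$ all outputs depend on almost the same inputs. To our knowledge, neither rate in the table was known.

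Section II states the problem and Section III gives the algorithm. Upper bounds are proved in Section IV and lower bounds in Section V. Auxiliary lemmas are collected in two appendices.

## II. Nonparametric Hammerstein Approximation Problem

Consider the system

$$Y_t=g(U_t,U_{t-1},\ldots)+\varepsilon_t,\qquad EY_t^2<\infty .$$

The inputs are iid copies of a variable $U$ with an unknown density $f$ on $[0,1]$. The noise is iid, has zero mean and is independent of the input. For $n\ge3$ and $p\ge1$ we observe

$$Y_1,\ldots,Y_n\quad\text{and}\quad U_{2-p},\ldots,U_n .$$

Thus the input is on record for $p-1$ steps before the first measured output. An ordinary record of $2n$ input-output pairs supplies such data for every $p\le n$.

For a function $a$ we write $\|a\|^2=\operatorname{var}a(U)$, and we call $a$ centered if $Ea(U)=0$. The Euclidean norm of a sequence, matrix or array is denoted by $|\cdot|$. Define an operator $G$ from centered square integrable functions to $\mathbb R^p$ by

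$$(Ga)_k=\operatorname{cov}(Y_t,a(U_{t-k})),\qquad 0\le k<p .$$

The same formula defines $Ga$ for noncentered $a$. Let $\gamma_1\ge\gamma_2\ge\cdots\ge0$ be the eigenvalues of $G^*G$, and let $\psi$ be a leading unit eigenfunction. Centered functions of different inputs are orthogonal, so Bessel's inequality gives $\sum_j\gamma_j\le\operatorname{var}Y_t$.

If $a$ is centered and $|\lambda|=1$, then

$$E\Big(Y_t-EY_t-\sum_{k=0}^{p-1}\lambda_ka(U_{t-k})\Big)^2=\operatorname{var}Y_t-2\langle\lambda,Ga\rangle+\|a\|^2 .$$

Since $\langle\lambda,Ga\rangle\le\sqrt{\gamma_1}\|a\|$, the minimum is $\operatorname{var}Y_t-\gamma_1$. If $\gamma_1>\gamma_2$, it is attained, up to a common sign, only at

$$m=\sqrt{\gamma_1}\,\psi,\qquad\lambda=Gm/|Gm| .$$

Our goal is to recover $m$ under the loss

$$\mathcal L(\widehat m,m)=\min_{\pm}\int_0^1(\widehat m(u)\pm m(u))^2f(u)\,du .$$

*Remark 1:* In [1] the optimal $\lambda_k$ is taken proportional to $\operatorname{cov}(Y_t,U_{t-k})$. This is right for Hammerstein systems with $\operatorname{cov}(m(U),U)\ne0$, but not in general. Let $U$ be uniform, $\phi_j(u)=\sqrt2\cos\pi ju$, and $Y_t=\phi_1(U_t)+2\phi_2(U_{t-1})$. The correlation formula gives $\lambda=(1,0)$ and approximation error 4, whereas $\lambda=(0,1)$ gives error 1.

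For a sequence $v$ with frequency response $\tilde v(\theta)=\sum_kv_ke^{-\mathrm ik\theta}$, put

$$[v]=\Big(\int|\tilde v|^4\Big)^{1/4},$$

where integrals over frequency are taken with respect to $d\theta/2\pi$ on $[-\pi,\pi]$. Thus $[v]^4$ is the sum of the squared autocorrelations of $v$. We shall use

$$|v|\le[v]\le\sup|\tilde v|,\qquad|v*w|\le[v][w],\qquad[v\mathbb 1_I]\le C[v],\tag{1}$$

where $I$ is any interval of integers. The last inequality is the theorem of M. Riesz on the uniform boundedness of Fourier partial sums in $L_4$ [14].

Fix an integer $s\ge1$ and a constant $K\ge1$. Throughout, $C$ and $c$ denote positive constants that depend only on $s$ and $K$. Let

$$\mathcal W=\Big\{a:\int_0^1\big\{(a')^2+(a^{(s)})^2\big\}\le K^2\Big\}.$$

We always assume that

$$m\ \text{has a version in}\ \mathcal W,\qquad\gamma_1-\gamma_2\ge1/K.\tag{2}$$

No smoothness is required of $g$ or $f$. We consider three classes of systems satisfying (2), each with arbitrary $f$.

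**General systems, $\mathcal N_p$.** The function $g$ depends only on $U_t,\ldots,U_{t-p+1}$, and for every finitely supported $v$,

$$E\Big\{\Big(\sum_tv_t(Y_t-EY_t)\Big)^4\,\Big|\,U_0\Big\}\le K^4[v]^4\quad\text{a.s.}\tag{3}$$

**Additive systems, $\mathcal A_p$.** Here $Y_t=EY_t+\sum_{k=0}^\infty g_k(U_{t-k})+\varepsilon_t$ with centered $g_k$, and

$$\sup_u\big[(g_k(u))_{k\ge0}\big]\le K^2,\qquad E\varepsilon_t^4\le K^4.\tag{4}$$

The memory may be infinite, and $p$ is the order of the approximating model.

**Hammerstein systems, $\mathcal H_p$.** These are the members of $\mathcal A_p$ with $g_k=\lambda_km$ for $k<p$ and $g_k=0$ for $k\ge p$.

Conditions (3) and (4) limit the power that the output can put into a narrow band. They prescribe no rate of decay and no dominant tap. For a Hammerstein system with a bounded nonlinearity, the first part of (4) follows from a bound on the gain $\sup|\tilde\lambda|$. Condition (3) holds, for example, if changing the $k$th argument of $g$ changes its value by at most $\delta_k$, and $\sum\delta_k+(E\varepsilon_t^4)^{1/4}$ is at most a small absolute multiple of $K$. This follows from the bounded differences inequality.

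## III. Identification Algorithm

Let $q=\lfloor n/3\rfloor$, $I_1=\{1,\ldots,q\}$ and $I_2=\{2q+1,\ldots,3q\}$. Let $\overline Y_r$ be the mean output over $I_r$. For a trial nonlinearity $a$, compute the cross-covariances

$$(\widehat G_ra)_k=\frac1q\sum_{t\in I_r}(Y_t-\overline Y_r)\,a(U_{t-k}),\qquad0\le k<p,\quad r=1,2 .$$

Put $M(a,b)=\langle\widehat G_1a,\widehat G_2b\rangle$. Let $V(a,b)$ be the unbiased sample covariance of $a(U_t)$ and $b(U_t)$, $1\le t\le n$. Our estimate is

$$\widehat m\in\arg\min_{a\in\mathcal W}\big\{V(a,a)^2-2M(a,a)\big\}.\tag{5}$$

The criterion ignores additive constants, and we fix the constant by $\sum_{t=1}^n\widehat m(U_t)=0$. Modulo constants, $\mathcal W$ is compact in the uniform norm and the criterion is continuous, so a measurable minimizer exists.

The population criterion is $Q(a)=\|a\|^4-2|Ga|^2$, whose centered minimizers are $\pm m$. Each segment of the record gives an estimate of the impulse response associated with $a$, and (5) selects the nonlinearity for which the two estimates agree best. For $p\gg n$ both are dominated by noise, but we shall see that their inner product can remain accurate.

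## IV. Convergence Rate

For an integer $d\ge1$, equip the centered functions with $s$ square integrable derivatives with the norm

$$\|h\|_d^2=\|h\|^2+d^{-2s}\int_0^1(h^{(s)})^2 .$$

The number $d$ appears only in the proofs. For a bilinear form $F$ that ignores additive constants, let

$$S_d(F)=\sup_{\|h\|_d\le1,\ b\in\mathcal W}\big\{|F(h,b)|+|F(b,h)|\big\},\qquad S(F)=\sup_{a,b\in\mathcal W}|F(a,b)| .$$

Write $\Delta(a,b)=M(a,b)-\langle Ga,Gb\rangle$. Lemma 3 in Appendix A shows that, for every $d$ and every decomposition $\Delta=\Delta'+\Delta''$ into such forms,

$$E\mathcal L(\widehat m,m)\le C\Big\{d^{-2s}+\frac dn+ES_d^2(\Delta')+ES(\Delta'')\Big\}.\tag{6}$$

Also $\mathcal L(\widehat m,m)\le4K^2$ always, since members of $\mathcal W$ have oscillation at most $K$.

### A. Hammerstein and Additive Systems

Define the effective sample size $N=n^2/(n+p)$.

*Theorem 1:* For every system in $\mathcal A_p$,

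$$E\mathcal L(\widehat m,m)\le CN^{-2s/(2s+1)} .$$

*Proof:* We show that, for bounded $a$ and $b$,

$$E\Delta^2(a,b)\le\frac CN\min\big\{\|a\|^2\|b\|_\infty^2,\ \|a\|_\infty^2\|b\|^2\big\}.\tag{7}$$

We may assume that $a$, $b$ and $Y_t$ are centered. It also suffices to treat finite memory. Indeed, deleting the $g_k$ with $k\ge L$, where $L\ge p$, leaves $G$ unchanged and, by (1), preserves (4) up to an absolute factor. The outputs converge in $L_2$ as $L\to\infty$, and Fatou's lemma applies.

Let $\zeta_l=(U_l,\varepsilon_l)$. For $z=(u,e)$ put $\alpha_k(z)=g_k(u)+e\mathbb 1(k=0)$ if $k\ge0$, and $\alpha_k(z)=0$ if $k<0$. Then

$$Y_t=\sum_l\alpha_{t-l}(\zeta_l),\qquad E\alpha(\zeta_l)=0,\qquad[\alpha(z)]\le C+|e| .$$

With the array $T$ defined by (14) in Appendix B,

$$M(a,b)=\sum_{l,l',i,j}T_{ll'ij}\big(\alpha(\zeta_l),\alpha(\zeta_{l'})\big)\,a(U_i)\,b(U_j).$$

By Lemma 5, we can apply Lemma 4 with

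$$H(z_1,\ldots,z_4)=CN^{-1/2}(1+|e_1|)(1+|e_2|)\,|a(u_3)b(u_4)| .$$

The noise is independent of the input and has a bounded fourth moment. Hence $\operatorname{var}M(a,b)$ is bounded by the right-hand side of (7).

A summand has zero mean if one of its indices differs from all the others, and $T_{ll'ij}=0$ if $i=j$. Therefore, writing $T=T(\alpha(\zeta_1),\alpha(\zeta_2))$,

$$EM(a,b)=E\Big\{a(U_1)b(U_2)\sum_{i,j}T_{ijij}\Big\}+E\Big\{b(U_1)a(U_2)\sum_{i,j}T_{jiij}\Big\}.$$

On the other hand,

$$\langle Ga,Gb\rangle=E\Big\{a(U_1)b(U_2)\sum_{k=0}^{p-1}\alpha_k(\zeta_1)\alpha_k(\zeta_2)\Big\}.$$

Now (16) gives $|E\Delta(a,b)|\le Cn^{-1/2}\|a\|\|b\|$. Since $N\le n$, this proves (7).

By Lemma 2, $ES_d^2(\Delta)\le Cd/N$. If $N\ge1$, apply (6) with $\Delta''=0$ and $d=\lceil N^{1/(2s+1)}\rceil$. If $N<1$, the claim follows from the boundedness of the loss. ■

*Corollary 1:* Let $Y_t=\sum_{k=0}^\infty\lambda_km(U_{t-k})+\varepsilon_t$, with $m$ centered and the scale fixed by $\sum_{k<p}\lambda_k^2=1$. Suppose that $m\in\mathcal W$, $\|m\|^2\ge1/K$, $[\lambda]\le K$ and $E\varepsilon_t^4\le K^4$. If $p\le n$, then

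$$E\mathcal L(\widehat m,m)\le Cn^{-2s/(2s+1)} .$$

*Proof:* Here $G$ has rank one, $\gamma_1=\|m\|^2$ and $\|m\|_\infty\le K$. The system therefore belongs to $\mathcal A_p$, and its target is $m$. ■

*Remark 2:* The bound is uniform over all such impulse responses. They may contain an unknown delay, all their taps may be of order $n^{-1/2}$, and they need not be summable.

### B. General Nonlinear Systems

*Theorem 2:* For every system in $\mathcal N_p$,

$$E\mathcal L(\widehat m,m)\le C\Big(n^{-2s/(2s+1)}+\frac pn\Big).$$

*Proof:* The claim is trivial if $p>q$. Let $p\le q$, so that $\widehat G_1$ and $\widehat G_2$ depend on disjoint sets of inputs and noises. We take $Y_t$ and all trial functions centered, and write $\widehat G_r=G+\mathcal E_r-R_r$, where

$$(\mathcal E_ra)_k=\frac1q\sum_{t\in I_r}Y_ta(U_{t-k})-(Ga)_k,\qquad(R_ra)_k=\frac{\overline Y_r}{q}\sum_{t\in I_r}a(U_{t-k}).$$

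Put $\Delta'(a,b)=\langle\mathcal E_1a,Gb\rangle+\langle Ga,\mathcal E_2b\rangle$ and $\Delta''=\Delta-\Delta'$. Below, $\|a\|_\infty,\|b\|_\infty\le1$.

Cut $I_r$ into at most $2q/p$ consecutive pieces $P$ of length $p$, the last possibly shorter. Let $P^+=P-\{0,\ldots,p-1\}$ and $(X_Pa)_k=\sum_{t\in P}Y_ta(U_{t-k})$. Then

$$\mathcal E_r=q^{-1}\sum_P(X_P-EX_P).$$

The even-numbered terms are independent, and so are the odd-numbered ones. Hence, for every Hilbert seminorm $|\cdot|_*$,

$$E|\mathcal E_r|_*^2\le\frac4{pq}\max_PE|X_P|_*^2 .\tag{8}$$

*Step 1: the covariance matrix $\Sigma_a$ of $\mathcal E_ra$.* Let $w_1,\ldots,w_j\in\mathbb R^p$ be orthonormal, and let $\Pi$ project on their span. Put $x_i=a(U_i)\mathbb 1(i\in P^+)$. A unit vector $w$ in the span satisfies $|\tilde w|^2\le\sum_l|\tilde w_l|^2$. The Cauchy–Schwarz and Jensen inequalities give

$$\langle w,X_Pa\rangle^2\le\Big(\sum_{t\in P}Y_t^2\Big)\int|\tilde w|^2|\tilde x|^2\le\Big(\sum_{t\in P}Y_t^2\Big)\Big(\int\sum_{l=1}^j|\tilde w_l|^2|\tilde x|^6\Big)^{1/3}.$$

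The right-hand side does not depend on $w$, so it bounds $|\Pi X_Pa|^2$. By (3), $EY_t^4\le K^4$. Moreover $E|\tilde x(\theta)|^6\le Cp^3$, because $\tilde x(\theta)$ is a sum of fewer than $2p$ independent bounded centered variables. Hölder's inequality yields $E|\Pi X_Pa|^2\le Cp^2j^{1/3}$.

By (8), the $j$ largest eigenvalues of $\Sigma_a$ sum to at most $Cj^{1/3}p/q$. The $j$th is therefore at most $Cj^{-2/3}p/q$. These bounds are square summable, so

$$|\Sigma_a|\le Cp/q.\tag{9}$$

*Step 2: the form $\Delta''$.* Splitting $I_r$ into residue classes modulo $p$, within which the outputs are independent, gives $E\overline Y_r^4\le C(p/q)^2$. Each of the $p$ input averages in $R_ra$ has fourth moment at most $C/q^2$. Thus $E|R_ra|^2\le C(p/q)^2$. We have

$$\Delta''(a,b)=\langle\mathcal E_1a,\mathcal E_2b\rangle-\langle R_1a,Gb+\mathcal E_2b\rangle-\langle Ga+\mathcal E_1a,R_2b\rangle+\langle R_1a,R_2b\rangle .$$

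By independence and (9), the first term has second moment $\operatorname{tr}(\Sigma_a\Sigma_b)\le C(p/q)^2$. The second has second moment at most $(|Gb|^2+|\Sigma_b|)E|R_1a|^2\le C(p/q)^2$, and the third is analogous. That of the fourth is at most $E|R_1a|^2E|R_2b|^2$. Lemma 2 now gives $ES(\Delta'')\le Cp/n$.

*Step 3: the form $\Delta'$.* By (9),

$$E\sup_{\|h\|_d\le1}\langle\mathcal E_rb,Gh\rangle^2\le\operatorname{tr}(GG^*\Sigma_b)\le Cp/q.\tag{10}$$

It remains to treat $\langle\mathcal E_rh,w\rangle$ with $w=Gb$, extended by zero. Since the memory is $p$, we have $w_k=E\{Y_kb(U_0)\}$ for every integer $k$. Bessel's inequality for the orthogonal variables $b(U_l)$, followed by (3), gives

$$[w]^4=\sum_l\Big(\sum_tw_tw_{t-l}\Big)^2\le E\Big(\sum_tw_tY_t\Big)^2\le K^2[w]^2 .$$

Thus $[w]\le K$. Write

$$\langle X_Ph,w\rangle=\sum_{i\in P^+}\xi_ih(U_i),\qquad\xi_i=\sum_{t\in P}w_{t-i}Y_t .$$

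By (1), (3) and stationarity, $E\{\xi_i^4|U_i\}\le C$.

Take the cells and the function $\kappa$ of Lemma 1. Let $\nu_i$ be the number of $i'\in P^+$ such that $U_{i'}$ lies in the cell of $U_i$. The Cauchy–Schwarz inequality, applied across cells and then within each cell, gives

$$\langle X_Ph,w\rangle^2\le\|h\|_d^2\sum_{i\in P^+}\xi_i^2\,\nu_i\,\kappa(U_i).$$

Every cell has probability at most $1/d$, so $E\{\nu_i^2|U_i\}\le C(1+p/d)^2$. Consequently $E\{\xi_i^2\nu_i|U_i\}\le C(1+p/d)$, and the last sum has expectation at most $Cp(d+p)$. By (8),

$$E\sup_{\|h\|_d\le1}\langle\mathcal E_rh,Gb\rangle^2\le C(d+p)/q.\tag{11}$$

Inequalities (10) and (11), together with (13) in Appendix A, give $ES_d^2(\Delta')\le C(d+p)/n$. Apply (6) with $d=\lceil n^{1/(2s+1)}\rceil$. ■

## V. Optimality

For a class $\mathcal C$ of systems let $\mathcal R(\mathcal C)=\inf\sup_{\mathcal C}E\mathcal L(\widehat m,m)$, the infimum being over all estimates. In the constructions below the input is uniform and the noise is standard normal. The bounds remain true if the entire input sequence is observed.

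We use Fano's inequality in the following form [15]. If $L$ distributions have pairwise Kullback–Leibler divergences at most $\delta$, every test among them has average error probability at least $1-(\delta+\log2)/\log L$.

*Theorem 3:* There is $K_0$, depending only on $s$, such that for $K\ge K_0$ and all $n\ge3$, $p\ge1$,

$$\mathcal R(\mathcal H_p)\ge c\min\big\{1,N^{-2s/(2s+1)}\big\},\qquad\mathcal R(\mathcal N_p)\ge c\min\Big\{1,n^{-2s/(2s+1)}+\frac pn\Big\}.$$

*Proof: Hammerstein systems.* Let $d=\max\{64,\lceil N^{1/(2s+1)}\rceil\}$. By the Varshamov–Gilbert lemma [15] there are at least $2^{d/8}$ vectors $\omega\in\{-1,1\}^d$ at mutual Hamming distance at least $d/8$. With $\phi_j$ as in Remark 1 and a small constant $\eta\in(0,1)$, put

$$m_\omega=\phi_1+\eta d^{-s-1/2}\sum_{j=1}^d\omega_j\phi_{j+1}.$$

These functions are centered, have equal norms and are bounded by $2\sqrt2$. Their Sobolev norms are bounded in terms of $s$. For $\omega\ne\omega'$,

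$$\tfrac12\eta^2d^{-2s}\le\|m_\omega-m_{\omega'}\|^2\le4\eta^2d^{-2s}.$$

Draw $\lambda_0,\ldots,\lambda_{p-1}$ independently from the normal law with mean zero and variance $1/p$. Let $P_\omega$ be the law of the data from $Y_t=\sum_k\lambda_km_\omega(U_{t-k})+\varepsilon_t$, averaged over $\lambda$. By convexity,

$$\mathrm{KL}(P_\omega,P_{\omega'})\le\tfrac n2\|m_\omega-m_{\omega'}\|^2 .$$

A second bound is better for large $p$. Given the inputs, the output vector is centered normal with covariance $\Sigma^\omega\succeq I$, where

$$\Sigma^\omega_{tt'}=\mathbb 1(t=t')+\frac1p\sum_{k=0}^{p-1}m_\omega(U_{t-k})\,m_\omega(U_{t'-k}).$$

For two such covariances, the sum of the divergences in both directions is

$$\tfrac12\operatorname{tr}\big\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big\}\le\tfrac12|\Sigma-\Sigma'|^2 .$$

Each entry of $\Sigma^\omega-\Sigma^{\omega'}$ is an average of $p$ centered uncorrelated terms. Off the diagonal this holds because the functions are centered, and on the diagonal because their norms are equal. Each term has second moment at most $32\|m_\omega-m_{\omega'}\|^2$. Averaging over the inputs and combining the two bounds, we obtain

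$$\mathrm{KL}(P_\omega,P_{\omega'})\le16\min\{n,n^2/p\}\,\|m_\omega-m_{\omega'}\|^2\le128\eta^2Nd^{-2s}\le128\eta^2d .$$

For small $\eta$, every test for $\omega$ therefore errs with average probability at least $3/4$.

Since $E[\lambda]^4\le3$, we have $P\{[\lambda]>2\}\le3/16$. The Chernoff bound gives $P\{|\lambda|<1/10\}\le(e/100)^{p/2}<1/6$. Thus the event $1/10\le|\lambda|\le[\lambda]\le2$ has probability greater than $1/2$. On this event the system belongs to $\mathcal H_p$ if $K_0$ is large, and its target is $|\lambda|m_\omega$.

The $m_\omega$ have equal norms and form acute angles. Hence the sets $\{xm_\omega:|x|\ge1/10\}$ are at mutual distance at least $\eta d^{-s}/20$. Given any estimate, decide for the nearest of these sets. With probability at least $1/4$ the above event occurs and the decision is wrong. The loss is then at least $(\eta d^{-s}/40)^2$, which proves the first bound.

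*General systems.* The memoryless systems just used for $p=1$ belong to every $\mathcal N_p$ if $K_0$ is large. They give the term $n^{-2s/(2s+1)}$. It remains to obtain $\min\{1,p/n\}$ for $p\ge2$.

Let $W_t=\max\{U_{t-1},\ldots,U_{t-p+1}\}$. Divide $[0,1]$ into $L$ intervals that are equally probable for $W_t$, and let $\sigma$ equal $1$ or $-1$ on each. Consider

$$Y_t=\phi_1(U_t)+\sigma(W_t)\phi_2(U_t)+\varepsilon_t .$$

Given $U_0$, the outputs with $t\neq0$ are martingale differences, and all outputs have bounded fourth moments. Burkholder's inequality gives (3) for large $K_0$. Only the coordinate $k=0$ of $G$ is nonzero, and $m=\phi_1+\bar\sigma\phi_2$, where $\bar\sigma$ is the average of the $L$ signs. So the system is in $\mathcal N_p$.

Let $\tau^2=\min\{1,p/n\}/18$. Draw the signs independently, with mean $\tau$ under one hypothesis and $-\tau$ under the other. We have $W_{t+1}\ne W_t$ only if the largest of $U_{t-p+1},\ldots,U_t$ is the first or the last, which has probability $2/p$. Hence the outputs involve on average at most $1+2n/p$ signs, and the inputs alone determine which ones.

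Each sign contributes at most $3\tau^2$ to the divergence, which is therefore at most $1/2$. By Pinsker's inequality, every test errs with average probability at least $1/4$. For large $L$, $\bar\sigma$ is within $\tau/2$ of its mean with probability at least $7/8$. The two corresponding sets of targets are at distance at least $\tau$, also after a change of sign. Deciding for the nearer set shows that any estimate has loss at least $\tau^2/4$ with probability at least $1/8$. ■

*Corollary 2:* For $K\ge K_0$, the estimate (5) is minimax up to a constant factor over each of $\mathcal N_p$, $\mathcal A_p$ and $\mathcal H_p$. As $n\to\infty$, $\mathcal R(\mathcal N_p)\to0$ if and only if $p=o(n)$, whereas $\mathcal R(\mathcal H_p)$ and $\mathcal R(\mathcal A_p)$ tend to zero if and only if $p=o(n^2)$.

Finally, we show that the linear subsystem is out of reach over most of the latter range.

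*Theorem 4:* If $K\ge K_0$ and $p\ge40n$, then every estimate $\widehat\lambda$ satisfies

$$\sup_{\mathcal H_p}E\min_\pm|\widehat\lambda\pm\lambda|^2\ge1/8,$$

even if $m$ is known.

*Proof:* Let $m=\phi_1$ and $\lambda\in\{-p^{-1/2},p^{-1/2}\}^p$. The average of $[\lambda]^4$ over this cube is $2-1/p$. So at least half of its points have $[\lambda]^4\le4$, and these give systems in $\mathcal H_p$.

By Hoeffding's inequality, at most a fraction $2e^{-p/8}$ of the cube is within Hamming distance $p/4$ of a given point or its negative. Greedy selection yields at least $e^{p/8}/4$ admissible points with $|\lambda\pm\lambda'|\ge1$. Their pairwise divergences are $n|\lambda-\lambda'|^2/2\le2n$. For $p\ge40n$, Fano's inequality gives error probability at least $1/2$. A wrong nearest-point decision entails a loss of at least $1/4$. ■

## VI. Final Remarks

The separation of the two subsystems, stressed in [1], [2], holds in a strong sense. Under (2) and (4), and for $40n\le p=o(n^2)$, the nonlinearity can be identified although the linear part cannot. The Hammerstein model also escapes the curse of dimensionality when it is only an approximation: under (2) and (3), the whole price of the dimension is the additive term $p/n$. The proof of Theorem 3 shows where this term comes from. A general system can imitate one Hammerstein system for about $p$ steps and then switch to another.

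Our bounds are sharp in $n$ and $p$ for fixed $K$. They do not determine the dependence on $K$, which matters for narrow-band filters. For example, $\lambda_k=p^{-1/2}$, $k<p$, has $[\lambda]^4$ of order $p$. The algorithm uses $s$, $K$ and $p$, and we have not studied their data-driven choice or the numerical solution of (5).

## Appendix A

*Lemma 1:* For every $d$ there are a partition of $[0,1]$ into intervals $J$, called cells, each of probability at most $1/d$, and a function $\kappa$ with $E\kappa(U)\le Cd$, such that on every cell of positive probability

$$h^2(u)\le\kappa(u)\rho_J(h),\qquad u\in J,\tag{12}$$

where $\rho_J(h)=\int_Jh^2f+d^{-2s}\int_J(h^{(s)})^2$. For centered $h$, $\sum_J\rho_J(h)=\|h\|_d^2$.

*Proof:* Cut $[0,1]$ at the points $j/d$ and at the $j/d$-quantiles of $f$. This gives at most $2d$ cells. On $J$ write $h=h_0+h_1$, where $h_0$ is the Taylor polynomial of degree $s-1$ at the left endpoint. Then

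$$\sup_Jh_1^2\le d^{1-2s}\int_J(h^{(s)})^2\le d\rho_J(h).$$

Since $J$ has probability at most $1/d$, the first inequality also gives $\int_Jh_0^2f\le2\rho_J(h)$.

On $J$, let $\kappa_0$ be the sum of squares of an orthonormal basis of the polynomials of degree less than $s$ in $L_2(J,f)$. Then $h_0^2\le2\kappa_0\rho_J(h)$ and $\int_J\kappa_0f=s$. Take $\kappa=4\kappa_0+2d$. ■

All forms in this paper are integrals with respect to finite signed measures and ignore additive constants. Let $\chi_x=\mathbb 1_{(x,1]}$. Since $b=b(0)+\int_0^1b'(x)\chi_x\,dx$, every linear functional $\Lambda$ of this kind satisfies

$$\sup_{b\in\mathcal W}\Lambda^2(b)\le K^2\int_0^1\Lambda^2(\chi_x)\,dx.\tag{13}$$

*Lemma 2:* Let $F$ be a random bilinear form of this kind.

(i) If $EF^2(a,b)+EF^2(b,a)\le\tau\|a\|^2\|b\|_\infty^2$ for all bounded $a,b$, then $ES_d^2(F)\le Cd\tau$.

(ii) If $EF^2(a,b)\le\tau^2\|a\|_\infty^2\|b\|_\infty^2$ for all bounded $a,b$, then $ES(F)\le K^2\tau$.

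*Proof:* No nonzero polynomial vanishes almost everywhere with respect to $f$, so $\|\cdot\|_d$ is equivalent to the Sobolev norm on centered functions. Let $\{h_l\}$ be an orthonormal basis for it. By (13),

$$S_d^2(F)\le2K^2\int_0^1\sum_l\big\{F^2(h_l,\chi_x)+F^2(\chi_x,h_l)\big\}\,dx .$$

By (12), $\sum_lh_l^2(U)\le\kappa(U)$ almost surely, whence $\sum_l\|h_l\|^2\le Cd$. This proves (i). For (ii), apply (13) in both arguments. ■

*Lemma 3:* Under (2), inequality (6) holds.

*Proof:* Let $a$ be the centered version of $\pm\widehat m$, with the sign chosen so that $a=x\psi+a_\perp$, where $x\ge0$ and $a_\perp$ is orthogonal to $\psi$. Put $h=a-m$. Applying (13) to the difference between the true and the empirical mean gives $E(\int\widehat mf)^2\le K^2/n$. It therefore suffices to bound $E\|h\|^2$.

We have

$$Q(a)-Q(m)\ge(\|a\|^2-\gamma_1)^2+2(\gamma_1-\gamma_2)\|a_\perp\|^2\ge\frac1K\big\{(\|a\|-\sqrt{\gamma_1})^2+2\|a_\perp\|^2\big\}.$$

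Since $0\le\|a\|-x\le\|a_\perp\|$, it follows that $\|h\|^2\le2K\{Q(a)-Q(m)\}$.

Let $F$ be the difference between the form $V$ and its expectation. The criterion in (5), evaluated at any $b$, equals

$$Q(b)+2\|b\|^2F(b,b)+F^2(b,b)-2\Delta(b,b),$$

and it is no larger at $a$ than at $m$. We use $F(a,a)-F(m,m)=F(h,a)+F(m,h)$, the same identity for $\Delta'$, and the bounds $\|a\|\le K$ and $\big|\|a\|^2-\|m\|^2\big|\le2K\|h\|$. They give

$$Q(a)-Q(m)\le C\big\{S_d(F)+S_d(\Delta')+|F(m,m)|\big\}\|h\|_d+F^2(m,m)+4S(\Delta'').$$

Since $\|h\|_d\le\|h\|+2Kd^{-s}$, we conclude that

$$\|h\|^2\le C\big\{d^{-2s}+S_d^2(F)+F^2(m,m)+S_d^2(\Delta')+S(\Delta'')\big\}.$$

The sample covariance is a U-statistic of order two, so its variance is at most $2/n$ times the second moment of its kernel [16]. Thus $F$ satisfies the hypothesis of Lemma 2(i) with $\tau=C/n$. Hence $ES_d^2(F)+EF^2(m,m)\le Cd/n$, and (6) follows. ■

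## Appendix B

For an array with four indices and $D\subset\{1,2,3,4\}$, let $\operatorname{tr}_D$ denote the operation of equating the indices in the positions $D$ and summing over their common value. For $D=\emptyset$ it is the identity. Call $D$ *admissible* if it has zero, two or three elements. The next lemma is a form of Hoeffding's decomposition [16].

*Lemma 4:* Let $\zeta_l$ be iid. Let $\Theta(z_1,\ldots,z_4)$ be a finite array with four indices which has zero mean in each argument when the others are fixed. Suppose that $|\operatorname{tr}_D\Theta|\le H$ for all admissible $D$, and that $EH^2(\zeta_{l_1},\ldots,\zeta_{l_4})\le\tau$ for all $l_1,\ldots,l_4$, distinct or not. Then

$$\operatorname{var}\sum_{l_1,\ldots,l_4}\Theta_{l_1\ldots l_4}(\zeta_{l_1},\ldots,\zeta_{l_4})\le C\tau .$$

*Proof:* Group the summands by the partition of $\{1,2,3,4\}$ that records which indices coincide. For each block, write the identity operator as integration over the block's variable plus centering in that variable. This gives a bounded number of terms.

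A term vanishes if a singleton is integrated, and it is constant if all blocks are integrated. In any other term at most one block is integrated. Call it $D$, with $D=\emptyset$ if there is none. Then $D$ is admissible, and the term has the form

$$\sum_{i_1,\ldots,i_r\ \text{distinct}}F_{i_1\ldots i_r}(\zeta_{i_1},\ldots,\zeta_{i_r}),\qquad 1\le r\le4,$$

with kernels centered in each argument. Summands with different index sets are orthogonal, so the second moment is at most $r!\sum EF_{i_1\ldots i_r}^2$.

In this last sum we may evaluate all kernels at the same $r$ independent variables. Dropping the centerings can only increase it. If $D=\emptyset$, each kernel is then an entry of $\Theta$. Otherwise the common index of $D$ runs over all values except $i_1,\ldots,i_r$. The kernel is then an entry of $\operatorname{tr}_D\Theta$ minus $r$ entries of $\Theta$, integrated over the variable of $D$. In each of these $r+1$ parts, different tuples $(i_1,\ldots,i_r)$ select different entries. By Jensen's inequality the sum is at most $(r+1)^2\tau$. ■

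Let $\alpha,\beta$ be finitely supported sequences that vanish at negative indices. Define

$$\bar\alpha_l=\frac1q\sum_{t\in I_1}\alpha_{t-l},\qquad A_{tl}=\mathbb 1(t\in I_1)(\alpha_{t-l}-\bar\alpha_l),$$

and define $\bar\beta$ and $B$ in the same way from $\beta$ and $I_2$. Put

$$T_{ll'ij}(\alpha,\beta)=\frac1{q^2}\sum_{k=0}^{p-1}A_{i+k,l}\,B_{j+k,l'} .\tag{14}$$

The array is bilinear in $(\alpha,\beta)$. It vanishes for $i=j$, because $I_1$ and $I_2$ are disjoint.

*Lemma 5:* For every admissible $D$,

$$|\operatorname{tr}_DT|\le CN^{-1/2}[\alpha][\beta].\tag{15}$$

Moreover,

$$\Big|\sum_{i,j}T_{ijij}-\sum_{k=0}^{p-1}\alpha_k\beta_k\Big|+\Big|\sum_{i,j}T_{jiij}\Big|\le Cn^{-1/2}[\alpha][\beta].\tag{16}$$

*Proof:* Assume $[\alpha]=[\beta]=1$. The indices $k,k'$ always range over $0,\ldots,p-1$. A set of $q$ integers has an indicator with $[\,\cdot\,]\le q^{3/4}$, so (1) gives $|\bar\alpha|\le q^{-1/4}$. Subtracting the mean over $I_1$ is an orthogonal projection, and before this subtraction the entries of $AA^\top$ are autocorrelations of $\alpha$. Hence

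$$|A|^2\le q,\qquad|AA^\top|^2\le q,\qquad\|A\|_{\rm op}^2\le q^{1/2}.$$

The same bounds hold for $\bar\beta$ and $B$, and $|AB^\top|^2\le|AA^\top||BB^\top|\le q$.

The traces with $D\supset\{3,4\}$ vanish. Up to exchanging the two segments, five cases of (15) remain. In each we show that $q^4|\operatorname{tr}_DT|^2\le Cq^2(p+q)$.

*Case $D=\emptyset$.* Let $x_h=\sum_t(AA^\top)_{t+h,t}$, and define $y_h$ likewise from $B$. Then $|x|^2\le q|AA^\top|^2\le q^2$ and $|y|^2\le q^2$. Therefore

$$q^4|T|^2=\sum_{k,k'}x_{k-k'}y_{k-k'}\le pq^2 .$$

*Case $D=\{1,2\}$.* For fixed $i$, at most $q$ values of $k$ contribute. Thus

$$q^4|\operatorname{tr}_DT|^2=\sum_{i,j}\Big(\sum_k(AB^\top)_{i+k,j+k}\Big)^2\le qp|AB^\top|^2\le pq^2 .$$

*Case $D=\{1,3\}$.* Let $\Phi_h=(q-|h|)_+/q^2$, so that $0\le\tilde\Phi\le1$, $\int\tilde\Phi=1/q$ and $|\Phi|^2\le1/q$. Direct summation gives $\sum_iA_{i+k,i}=qw_k$, where $w=(\alpha-\Phi*\alpha)\mathbb 1_{[0,p)}$. By (1), $[w]\le C$. Consequently

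$$q^4|\operatorname{tr}_DT|^2=q^2\sum_{t,t'\in I_2}(BB^\top)_{tt'}\sum_jw_{t-j}w_{t'-j}\le q^2|BB^\top|\,q^{1/2}[w]^2\le Cq^3 .$$

*Case $D=\{1,4\}$.* The entries of $q^2\operatorname{tr}_DT$ are those of $ZB$, where for $t\in I_2$

$$Z_{it}=\sum_{k:\ i+k\in I_1}(\alpha_{i-t+2k}-\bar\alpha_{t-k}).$$

Fix $t$, and bound separately the contributions of $\alpha$ and $\bar\alpha$ to $\sum_iZ_{it}^2$. That of $\bar\alpha$ is at most $q^2|\bar\alpha|^2\le q^{3/2}$.

For all but at most $2q$ values of $i$, the range of $k$ is empty or equals $I_1-i$. In the latter case the sum of the $\alpha$'s is $\sum_{t'\in I_1}\alpha_{2t'-i-t}$, and by (1) the squares of these sums add up to at most $q^{3/2}$. For each exceptional $i$, we sum $\alpha$ over an arithmetic progression of at most $q$ terms. Its Dirichlet kernel has $L_{4/3}$ norm at most $Cq^{1/4}$, so the sum is at most $Cq^{1/4}$ in modulus by Hölder's inequality.

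Altogether $\sum_iZ_{it}^2\le Cq^{3/2}$. Thus $|ZB|^2\le|Z|^2\|B\|_{\rm op}^2\le Cq^3$.

*Case $D=\{1,2,3\}$.* For fixed $j$, at most $q$ values of $k$ contribute. Hence

$$q^4|\operatorname{tr}_DT|^2\le q\sum_{j,k}\Big(\sum_iA_{i+k,i}B_{j+k,i}\Big)^2\le q|A|^2|B|^2\le q^3 .$$

This proves (15).

For the first term of (16), the third case gives

$$\sum_{i,j}T_{ijij}-\sum_k\alpha_k\beta_k=-\langle\Phi*\alpha,\beta\mathbb 1_{[0,p)}\rangle-\langle w,\Phi*\beta\rangle .$$

Hölder's inequality in frequency, with exponents $2,4,4$, bounds this by $C|\Phi|\le Cq^{-1/2}$.

For the second term,

$$q^2\sum_{i,j}T_{jiij}=\sum_{t\in I_1}\sum_{t'\in I_2}\sum_k(\alpha_{k+t-t'}-\bar\alpha_{t'-k})(\beta_{k+t'-t}-\bar\beta_{t-k}).$$

We bound each of the four resulting sums by $Cq^{3/2}$. For fixed $t'$,

$$\Big|\sum_k\bar\alpha_{t'-k}\sum_{t\in I_1}\beta_{k+t'-t}\Big|\le q^{-1/4}q^{3/4},$$

which settles the product of $\bar\alpha$ and $\beta$. That of $\alpha$ and $\bar\beta$ is symmetric. The product of $\bar\alpha$ and $\bar\beta$ contributes at most $q^2|\bar\alpha||\bar\beta|\le q^{3/2}$. There remains

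$$\sum_h\Omega_h\sum_k\alpha_{k-h}\beta_{k+h},\qquad\Omega_h=q^2\Phi_{h-2q},$$

where $\Omega$ is supported on $q<h<3q$. Split $\alpha=\alpha'+\alpha''$, with $\alpha'$ the restriction of $\alpha$ to indices at most $p-3q$. By (1), $[\alpha'],[\alpha'']\le C$.

For $\alpha'$, the restriction $0\le k<p$ is automatic. The inner sum is then the cross-correlation of $\alpha'$ and $\beta$ at lag $2h$, and the total is at most $|\Omega|[\alpha'][\beta]\le Cq^{3/2}$.

For $\alpha''$, at most $3q$ values of $k$ contribute. Restrict the sum to them and write $\Omega_h=\int\tilde\Omega(\theta)e^{\mathrm ih\theta}$, where $\int|\tilde\Omega|=q$. With $\beta^\theta_j=e^{\mathrm ij\theta}\beta_j$ we have $[\beta^\theta]=1$ and

$$\Big|\sum_he^{\mathrm ih\theta}\alpha''_{k-h}\beta_{k+h}\Big|=\big|(\alpha''*\beta^\theta)_{2k}\big| .$$

By (1), the sum of this quantity over $3q$ values of $k$ is at most $Cq^{1/2}$. Integrating against $|\tilde\Omega|$ gives $Cq^{3/2}$, and (16) follows. ■
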